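# Online Algorithms with a Sample: How Much Independence Is Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

How random must a sample of the input be before it helps an online algorithm? Hebbar, Kumar, Levin, Naor and Panigrahi recently showed that a uniform $p$-sample lowers the competitive ratio of set cover, with $m$ sets and $n$ elements, from $O(\log m\log n)$ to $O(\log\frac1p\cdot\log m+\log n)$. We study samples that are only $r$-wise independent. The algorithm knows the numerical parameters but not the sampling distribution, and the arrival order may depend on the sample.

Our main result is an unconditional lower bound. For $m=n$ and any constant $r$, an $r$-wise independent sample of a third of the input leaves the competitive ratio at $\widetilde\Omega(\log^2m)$, essentially its value with no sample. We complement this with a polynomial-time algorithm. For $p\le1/3$, $r\ge2$, $\log m\le n\le m$, and up to $k$ corrupted samples, the optimal ratio is
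$$\log m\cdot\min\Big\{\log n,\ \log\frac{k+1}{p}+\frac{\log m}{r}\Big\}$$
up to a factor $\mathrm{poly}(\log\log m)$. Hence $\widetilde\Theta(\log m)$-wise independence is necessary and sufficient for the set cover guarantee of Hebbar et al. In contrast, their guarantees for Steiner tree and metric facility location need only pairwise independence.

## 1 Introduction

In the *online algorithms with a sample* (OAS) model [KNR20, AFGS22, GKL24], an algorithm sees a random $p$-fraction of its input before the requests arrive. Hebbar et al. [HKL+26] showed that such a sample is valuable even after an adversary replaces $k\ge1$ of its members. They obtained the following competitive ratios:

- $O(\log\frac kp\cdot\log m+\log n)$ for set cover, covering integer programs, and non-metric facility location;
- $O(\log\frac kp)$ for Steiner tree;
- $O(\log\frac kp/\log\log\frac kp)$ for metric facility location.

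These theorems allow errors in the sample, but they assume a perfect sampling procedure. Their robust set cover analysis, for instance, rests on a near-uniformity lemma about the first $np/4k$ sampled elements. A faulty procedure could treat every element, pair and triple correctly and still be far from uniform. We therefore ask: *how far can the uniformity assumption be weakened before the sample stops helping?*

### 1.1 Our Results

**The model.** A random subset $S$ of the input $X$ is an *$r$-wise independent $p$-sample* if $\Pr[T\subseteq S]=p^{|T|}$ for every $T\subseteq X$ with $|T|\le r$.

The adversary chooses $X$ and such a distribution. After seeing $S$, it replaces at most $k$ members to obtain $S'$, and it chooses an arrival order. It never sees the algorithm's coins. The algorithm receives $S'$ and then serves $X$ online. It knows $m,n,p,k,r$ and must work for every admissible distribution. In set cover, an element is presented by its *row*, the list of sets that contain it.

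Theorems 1.1, 1.2 and 1.4 also hold under the convention that only $X\setminus S$ arrives online.

**The lower bound.** For set cover, a sample with little independence is almost worthless, even without corruptions.

**Theorem 1.1 (Set Cover Lower Bound).** *There is a constant $C$ such that the following holds for all sufficiently large $m$. Let $p\le1/3$ and $r\ge1$, and put*
$$t=\left\lceil\frac{\log(4\log m)}{\log(1/(2p))}\right\rceil,\qquad\lambda=\min\Big\{\log n,\ \frac{\log m}{t^2r}\Big\}.$$
*If $\lambda\ge C\log\frac{\log m}{p}$, then every randomized set cover algorithm with an uncorrupted $r$-wise independent $p$-sample has competitive ratio*
$$\Omega\Big(\frac{\lambda\log m}{t^2\log\log m}\Big).$$
*This holds with unit costs and unlimited computation.*

For example, take $m=n$ and constant $r$.

- At $p=1/3$ the bound is $\Omega(\log^2m/(\log\log m)^5)$, whereas a uniform sample gives $O(\log m)$.
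- At $p=1/\log m$ it is $\Omega(\log^2m/\log\log m)$, which is the bound Levin [Lev26] proves for algorithms with no sample.

The theorem also applies to covering integer programs and non-metric facility location, since both contain set cover.

**A matching algorithm.** Logarithmic independence recovers the full guarantee, however many sets the optimum uses.

**Theorem 1.2 (Set Cover Upper Bound).** *For $p\le1/2$, $r\ge2$ and $k\ge0$, there is a randomized polynomial-time algorithm for weighted set cover in the model above with competitive ratio*
$$O\Big(\log n+\log m\cdot\log\frac{1+k/\log m}{p}+\frac{\log^2m}{r}\Big).$$

The proof also works for the uniform fixed-size samples of [HKL+26], where the last term disappears. For known $k$ it slightly improves their bound, because the first $\log m$ corruptions cost only a constant factor.

**Corollary 1.3 (The Tradeoff).** *For $p\le1/3$, $r\ge2$, $k\ge0$, sufficiently large $m$, and $\log m\le n\le m$, the optimal competitive ratio for set cover in the model above is within a factor $O((\log\log m)^5)$ of*
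$$\log m\cdot\min\Big\{\log n,\ \log\frac{k+1}{p}+\frac{\log m}{r}\Big\}.$$

Up to this factor, having only $r$-wise independence is as harmful as $m^{1/r}$ corruptions.

**Metric problems.** The two metric problems of [HKL+26] behave differently.

**Theorem 1.4 (Steiner Tree and Metric Facility Location).** *Let $p\le1/2$ and $u=(k+1)/p$. With a pairwise independent $p$-sample and a known bound $k$ on the corruptions, Steiner tree has an $O(\log u)$-competitive algorithm, and metric facility location has an $O(\varphi(u))$-competitive algorithm.*

Pairwise independence cannot be dropped here. A $1$-wise independent sample may be empty with probability $1-p$.

**Notation.** Logarithms are base 2, and $z^+=\max\{z,0\}$. We set $\varphi(u)=\log u/\log\log u$ for $u\ge16$ and $\varphi(u)=2$ otherwise. Tildes hide $\mathrm{poly}(\log\log m)$ factors.

### 1.2 Techniques and Overview

**The lower bound (Section 2).** An $r$-wise independent sample needs only about $r\log n$ random bits. The set system can therefore contain separate *decoys* for each value of the random seed. The decoys for the realized seed agree with the optimal sets on the whole sample, and they form a hard online instance on some of the unsampled elements.

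This idea alone fails. Decoys for the *other* seeds also agree with the optimum on a $p$-fraction of the input, so the algorithm could cover everything with those of $O(\frac1p\log n)$ seeds. We therefore give the decoys their own decoys, to depth $t$. The sets left unprotected at the last depth are too sparse to be worth buying. They could still reveal which optimal set covers an element, so we make them disagree with the optimum exactly as often as they agree with it.

The underlying hard instance uses two known devices: complementary subsets on the two ends of an edge, from Lund and Yannakakis [LY94], and amplification along a hidden path in a tree, as in [Kor04, Lev26]. We build it on a hypercube so that each element has only two candidates for its optimal set. The last step above needs this property.

**The upper bound (Section 3).** A direct union bound over covers with $s$ sets would use about $s\log m$-wise independence. We instead solve an entropy-regularized LP on the sample. Its solution is close to that of the full input whenever $m$ fixed linear statistics of the sample are accurate, and $O(\log m)$-wise independence ensures this. We use the solution as a warm start for the fractional algorithm of [BN09]. Following [HKL+26], we then round partially and buy backup sets.

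### 1.3 Related Work

**Online Set Cover.** The $O(\log m\log n)$ bound is due to [AAA+09, BN09]. Korman [Kor04] matched it for polynomial-time algorithms under a complexity assumption. Unconditional randomized lower bounds beyond $\log m$ were proved in [DN26, Lev26]. For stochastic and random-order inputs, see [GGL+13, GKL21, GKL24].

**Limited Independence.** Prophet inequalities with pairwise independent priors are studied in [CGLW21, DKP24], and the cost of not knowing such a prior in [AW26]. Kesselheim et al. [KKN15] weaken uniform arrival order in secretary problems, and Gao et al. [GGPS25] treat graphical dependencies. We know of no earlier results on limited independence in the OAS model.

**Regularization.** Our regularizer is a variant of the one in [BCN14]. Deriving stability from strong convexity is classical [BE02], and Kumabe and Yoshida [KY23] apply it to the set cover LP. A relative-entropy potential like ours appears in [GKL21].

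## 2 The Lower Bound for Set Cover

Let $L=\log m$, let $c>0$ be a sufficiently small absolute constant, and take $C=2/c$. Set
$$h=\lfloor c\lambda\rfloor,\qquad d=\Big\lfloor\frac{cL}{t^2\log L}\Big\rfloor,\qquad q=\lceil100L^2\rceil,\qquad\eta=\frac1{4dt},\qquad M=2^{20rh}.$$
The hypotheses of Theorem 1.1 give $2^h\ge L/p$, $\ 1\le d,h,t\le L$, and $(2p)^t\le1/(4d)$. We prove a lower bound of $\Omega(dh)$.

### 2.1 The Construction

All random choices below are independent.

**Elements.** Consider the hypercube $\{0,1\}^h$. Write an edge in direction $i$ as $\{a^0,a^1\}$, where $a^s$ has $i$th coordinate $s$. For each *level* $\ell\in[d]$ and each edge, create a *batch* of $128\,dt\,4^h$ elements. There are $Q=dh2^{h-1}$ batches, and the number of elements is
$$n_0=64d^2ht\,8^h\le2^{8h}\le n.$$

**Random choices.** Call the members of $[M]$ *seeds*. We draw:

- a uniform bit $\tau_x$ for each element $x$;
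- a uniform *key* $\theta^z_a\in\mathbb Z_q^d$ for each seed $z$ and vertex $a$;
- a uniform bit $\sigma_{x,z}$ and a uniform function $\phi_{x,z}:\mathbb Z_q\to\{0,1\}$ for each pair $(x,z)$;
- a *role* of $z$ for $x$, which is *copy* with probability $2p$, *test* with probability $\eta$, and *off* otherwise.

**Nodes.** A *word* $w$ is a sequence of at most $t$ letters $(z,g)\in[M]\times\mathbb Z_q^d$ with distinct seeds. A *node at $a$* is a pair $(a,w)$.

An element $x$ of level $\ell$ and edge $\{a^0,a^1\}$ belongs only to nodes at $a^0$ and $a^1$. It does not belong to $(a^s,w)$ if some seed of $w$ is off for $x$. Otherwise exactly one of the following rules applies.

- **(R1)** Some seed of $w$ has role test. Let $(z,g)$ be the first such letter. Then $x\in(a^s,w)$ iff $g$ and $\theta^z_{a^s}$ agree in their first $\ell-1$ symbols and $\phi_{x,z}(g_\ell-\theta^z_{a^s,\ell})=s$.
- **(R2)** All seeds of $w$ have role copy, and $|w|<t$. Then $x\in(a^s,w)$ iff $\tau_x=s$.
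- **(R3)** All seeds of $w$ have role copy, and $|w|=t$. Then $x\in(a^s,w)$ iff $\sigma_{x,z}=s$, where $z$ is the last seed of $w$.

**Sets.** Let $V\le2^{h+1}(Mq^d)^t$ be the number of nodes, and let $N=10V$. Each node $(a,w)$ receives a *multiplicity* drawn uniformly from $\{1,\dots,N^{|w|}\}$, and contributes that many identical unit-cost sets. This gives at most $N^{t+1}$ sets, and
$$(t+1)\log N=O\big(t^2(rh+d\log L)\big)=O(c)\cdot L\le L.$$
Add empty sets to reach exactly $m$ sets, and name all sets by a uniformly random permutation. By (R2), the nodes with the empty word cover every element. Thus $\mathrm{OPT}\le2^h$.

Finally, add $n-n_0$ elements that lie in all $m$ sets. They are sampled independently and arrive last. They reveal nothing about the rest of the instance, so we ignore them.

**Samples and orders.** For each seed $z$, define the disjoint sets
$$S_z=\{x: z\text{ has role copy for }x,\ \sigma_{x,z}=\tau_x\},$$
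$$H_z=\{x: z\text{ has role test for }x,\ \phi_{x,z}(0)=\tau_x\}.$$
In *scenario $z$*, the sample is $S_z$ and the elements of $H_z$ arrive first. They arrive in *rounds* $(\ell,i)\in[d]\times[h]$, taken in lexicographic order. Round $(\ell,i)$ presents, in a fixed order, the elements of $H_z$ that have level $\ell$ and an edge in direction $i$.

**Lemma 2.1 (Exact Independence).** *With probability at least $0.9$ over the construction, there is an $r$-wise independent $p$-sample that is an equal mixture of $S_z$, for uniform $z\in[M]$, and some other distribution.*

We prove this in Section 2.3.

### 2.2 Analysis

Fix a seed $z$ and a deterministic algorithm. Call a node $(a,w)$ *hidden* if $|w|<t$ and $z$ does not occur in $w$. Its *twin* is the node obtained by appending the letter $(z,\theta^z_a)$ to $w$. Twins are not hidden, and distinct hidden nodes have distinct twins.

The *reduced instance* is obtained by replacing every set that comes from a hidden node with an empty set.

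**Lemma 2.2.** *The incidence matrices of the original and the reduced instance, restricted to the rows $S_z\cup H_z$, have distributions within total variation distance $0.1$.*

*Proof.* We first show that a hidden node $(a^s,w)$ and its twin agree on every $x\in S_z\cup H_z$ with edge $\{a^0,a^1\}$.

If some seed of $w$ has role off or test for $x$, then the appended letter changes nothing, because $z$ is not off for $x$. Otherwise the hidden node contains $x$ iff $\tau_x=s$. If $x\in S_z$, the twin follows (R2) or (R3), and $\sigma_{x,z}=\tau_x$. If $x\in H_z$, the twin follows (R1) with the correct key, and $\phi_{x,z}(0)=\tau_x$. In both cases the twin contains $x$ iff $\tau_x=s$.

Now condition on everything except the naming and the multiplicities of the non-hidden nodes. On the rows $S_z\cup H_z$, the original instance is the reduced instance with the multiplicity of each twin increased by that of its hidden node. For a hidden word $w$, this shifts a uniform variable on $\{1,\dots,N^{|w|+1}\}$ by at most $N^{|w|}$. Each shift contributes at most $1/N$ to the distance, so the total is at most $V/N=0.1$. ∎

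**Lemma 2.3.** *In scenario $z$ on the reduced instance, with probability at least $0.9$, the algorithm has bought more than $B=Q/100$ sets by the end of $H_z$.*

*Proof.* Condition on the naming, the multiplicities, the keys of all other seeds, the sets $S_z$ and $H_z$, and all random choices attached to elements of $S_z$. This fixes the rows of the sample.

Write $\theta=\theta^z$ and $\phi_x=\phi_{x,z}$. Since $\tau_x$ is uniform, the event $x\in H_z$ has probability $\eta/2$ whatever the values of $\phi_x$ and of the choices for $(x,z')$ with $z'\ne z$. So for $x\in H_z$ these variables keep their original distributions. They also remain independent of each other and of $\theta$, which is still uniform.

Every remaining node either contains the seed $z$ or has length $t$. Hence (R2) never applies to an element $x\in H_z$. If $x$ has level $\ell$ and edge $\{a^0,a^1\}$, its row is therefore determined by three things:

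- the choices for $(x,z')$ with $z'\ne z$;
- the first $\ell-1$ symbols of $\theta_{a^0}$ and $\theta_{a^1}$;
- the two functions $\phi_x(\,\cdot-\theta_{a^s,\ell})$, for $s=0,1$.

*What the rows reveal.* Let $A$ be a set of vertices. Suppose that no element of level above $\ell$ has arrived, and no arrived element of level $\ell$ has exactly one endpoint in $A$. Fix $\delta\in\mathbb Z_q$. Add $\delta$ to $\theta_{a,\ell}$ for all $a\in A$, and replace $\phi_x$ by $\phi_x(\,\cdot+\delta)$ for every arrived level-$\ell$ element whose edge lies inside $A$. This map preserves the probability measure and every row seen so far.

Taking $A=\{0,1\}^h$ and $A=\{a:a_i=1\}$ gives two facts.

- **(F1)** Given the rows up to the end of level $\ell$, each $\theta_{a,\ell}$ is uniform.
- **(F2)** Given the rows before round $(\ell,i)$ and the first $\ell-1$ symbols of all keys, $\theta_{a^1,\ell}-\theta_{a^0,\ell}$ is uniform for each edge in direction $i$.

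*Most batches force a purchase.* At any time, let $\mathcal C$ be the sets bought so far, truncated to the first $\lfloor B\rfloor$ purchases. A set from a node $(a,w)$ is *live at level $\ell$* if $w$ contains a letter $(z,g)$ such that $g$ and $\theta_a$ agree in their first $\ell-1$ symbols. Its *offset* is then $g_\ell-\theta_{a,\ell}$.

For each batch, look at $\mathcal C$ at the start of its round, with liveness taken at its level. Call the batch *bad* in any of the following five cases.

**(a) More than $dh$ sets of $\mathcal C$ are at its endpoints.** The edges of a round are disjoint, so each of the $dh$ rounds has at most $B/(dh)$ such batches. There are at most $B$ in total.

**(b) More than $h$ live sets of $\mathcal C$ are at its endpoints.** Let $Y_\ell$ be the number of sets in $\mathcal C$ at the end of level $\ell$ that are live at level $\ell$. Each of the $h$ rounds of level $\ell$ has at most $Y_\ell/h$ such batches. For $\ell\ge2$, (F1) shows that a set bought before level $\ell$ is live at level $\ell$ with probability at most $1/q$. Count offline purchases as part of level 1. The expected number of such batches is then at most
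$$\sum_\ell\mathbb E[Y_\ell]\le B+dB/q\le2B.$$

**(c) Case (b) fails, but two live sets at opposite endpoints have equal offsets.** There are at most $h^2$ pairs. By (F2), this case has probability at most $h^2/q\le0.01$.

**(d) The batch has fewer than $8\cdot4^h$ elements of $H_z$.** Before our conditioning, this number is binomial with mean $16\cdot4^h$. By a Chernoff bound, this case has probability at most $e^{-8}$.

**(e) Cases (a)–(d) fail, but $\mathcal C$ covers every element of $H_z$ in the batch.** Condition also on $\theta$ and on all rows before the round. For an element $x\in H_z$ of the batch, consider two independent events.

The first is that $\phi_x(o)=1-s$ for each $s\in\{0,1\}$ and each offset $o$ of a live set at $a^s$. Since (b) and (c) fail, these are at most $h$ consistent conditions. They hold with probability at least $2^{-h}$.

The second is that the word $w$ of every set of $\mathcal C$ at the endpoints is *harmless*. This means that no seed of $w$ other than $z$ has role test for $x$, and that if $z$ does not occur in $w$, then some seed of $w$ is off for $x$. A remaining word without $z$ has length $t$. So a given word fails to be harmless with probability at most
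$$t\eta+(2p)^t\le\frac1{2d}.$$
Being harmless is a decreasing event in the independent roles, under the order off $<$ copy $<$ test. Decreasing events are positively correlated, by Harris's inequality. Since (a) fails, the second event has probability at least $(1-\frac1{2d})^{dh}\ge2^{-h}$.

If both events hold, then $\mathcal C$ does not cover $x$. Indeed, a word without $z$ has an off seed, and a word with $z$ either has an off seed or fails (R1) at its $z$-letter. These events are independent across elements, so case (e) has probability at most $(1-4^{-h})^{8\cdot4^h}\le e^{-8}$.

*Counting.* The expected number of bad batches is at most $3B+(0.01+2e^{-8})Q\le Q/20$. By Markov's inequality, with probability at least $0.9$, at least $Q/2$ batches are not bad.

Suppose this happens and the algorithm buys at most $B$ sets. Then $\mathcal C$ is always its entire collection, so each batch that is not bad forces a purchase at one of its endpoints during its round. These purchases are distinct. There are at least $Q/2>B$ of them, a contradiction. ∎

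**Proof of Theorem 1.1.** Take a randomized algorithm and a uniform seed $z$. By Lemmas 2.2 and 2.3, with probability at least $0.8$ the algorithm buys more than $B$ sets in scenario $z$ of the original instance. With probability at least $0.7$, the conclusion of Lemma 2.1 holds as well.

Hence some fixed instance satisfies that conclusion and makes the algorithm buy more than $B$ sets with probability at least $0.7$ over $z$ and its coins. On this instance, the adversary uses the sample distribution of Lemma 2.1. For each realized sample, it picks the order that maximizes the algorithm's expected cost.

The expected cost is at least $0.35B$, while $\mathrm{OPT}\le2^h$. The ratio is therefore at least
$$\frac{dh}{600}=\Omega\Big(\frac{\lambda L}{t^2\log L}\Big).\qquad∎$$

### 2.3 Exact Independence Lemma

We cancel the small biases of $S_z$ by mixing in a second distribution, an idea of Alon, Goldreich and Mansour [AGM03].

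*Proof of Lemma 2.1.* For a set $T$ of elements, let
$$\chi_T(S)=\prod_{x\in T}\frac{\mathbf 1[x\in S]-p}{\sqrt{p(1-p)}}.$$
These functions are orthonormal under fully independent $p$-sampling. Below, $T$ ranges over the at most $n_0^r$ nonempty sets of size at most $r$. For these, $|\chi_T|\le p^{-r/2}$. A random set is an $r$-wise independent $p$-sample iff $\mathbb E[\chi_T]=0$ for all such $T$.

Given $\tau$, the sets $S_1,\dots,S_M$ are mutually independent, and each is a fully independent $p$-sample. So $\varepsilon_T=\frac1M\sum_z\chi_T(S_z)$ satisfies $\mathbb E[\varepsilon_T^2]=1/M$. Since $n_0/p\le2^{9h}$,
$$\mathbb E\Big[p^{-r/2}\sum_T|\varepsilon_T|\Big]\le\frac{2^{9rh}}{\sqrt M}=2^{-rh}\le0.1.$$

By Markov's inequality, with probability at least $0.9$ the function $f=1-\sum_T\varepsilon_T\chi_T$ is nonnegative. It has mean 1, so it is then a probability density with respect to independent $p$-sampling. Under this density, $\chi_T$ has mean $-\varepsilon_T$. In the equal mixture with $S_z$, every $\chi_T$ therefore has mean zero. ∎

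## 3 A Matching Algorithm for Set Cover

Assume that $m\ge2$ and that every set $j$ has cost $c_j>0$, since free sets can be bought at once. Discard any forged element that lies in no set. Let $\kappa_x$ be the cost of the cheapest set containing $x$. For a vector $y\in\mathbb R^m$, write $y(x)=\sum_{j\ni x}y_j$ and $c(y)=\sum_jc_jy_j$.

By decreasing $r$, we may assume that $r$ is even and $r\le2\log m$. This changes the bound of Theorem 1.2 by only a constant factor.

Let $\beta=\ln(1+m)$, and for $y\ge0$ define
$$R(y)=\sum_jc_j\Big(y_j+\frac1\beta\int_0^{y_j}\ln(1+ms)\,ds\Big).$$
On $[0,1]^m$ we have $c(y)\le R(y)\le2c(y)$ and $\partial_jR(y)\le2c_j$. Finally, set
$$\Gamma=\frac{rm^{2/r}+2k}{p},\quad\Lambda=2+\frac\Gamma\beta,\quad I=\lceil\log\beta\rceil,\quad\pi_i=\frac{4^{-i}}\Gamma,\quad\gamma_i=2^{I-i}.$$

### 3.1 The Algorithm

We run *stages* $i=-1,0,\dots,I$ in parallel. Each stage maintains its own fractional vector $y$.

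1. **Offline phase.** Stage $-1$ starts at $y=0$. Stage $i\ge0$ starts at the minimizer $\hat y\ge0$ of
$$R(y)+\frac{\pi_i}p\sum_{x\in S'}\kappa_x(1-y(x))^+.\tag{1}$$
2. **Fractional update.** When $x$ arrives, each stage raises its $y_j$ at rate $(y_j+1/m)/c_j$, for all $j\ni x$, while $y(x)<1/2$. Stage $i\ge0$ spends at most $\gamma_i\pi_i\kappa_x$ time on $x$, and stage $-1$ has no limit. A stage *accepts* $x$ if it ends with $y(x)\ge1/2$, and *rejects* $x$ otherwise.
3. **Rounding.** Stage $i$ buys set $j$ once $2\alpha_iy_j$ exceeds an independent $\mathrm{Exp}(1)$ threshold drawn in advance. Here $\alpha_I=\ln n$, and $\alpha_i=\ln(8^{i+1}\Lambda)$ for $i<I$.
4. **Backup.** If $x$ is still uncovered, buy the cheapest set containing it.

The analysis also allows a stage to start from any $\tilde y\ge\hat y$ with $c(\tilde y-\hat y)\le\min_jc_j$. Such a vector can be computed in polynomial time, since (1) is strongly convex on $[0,1]^m$, which contains its minimizer. Step 2 is discretized in the usual way [BN09].

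### 3.2 Analysis

Fix a stage $i\ge0$, and write $\pi=\pi_i$ and $\gamma=\gamma_i$. Let $y^*\ge0$ minimize
$$R(y)+\pi\sum_{x\in X}\kappa_x(1-y(x))^+.$$
This vector does not depend on the sample. Both $y^*$ and $\hat y$ lie in $[0,1]^m$, because truncating a coordinate to 1 lowers $R$ and adds no penalty. Comparing $y^*$ with an optimal cover gives
$$c(y^*)+\pi\sum_{x\in X}\kappa_x(1-y^*(x))^+\le2\,\mathrm{OPT}.\tag{2}$$
We measure the distance between the two vectors by the following sum of nonnegative terms:
$$J=\sum_jc_j(\hat y_j-y^*_j)\ln\frac{1+m\hat y_j}{1+my^*_j}.$$

**Lemma 3.1 (Stability).** *We always have $c(\hat y)\le4\,\mathrm{OPT}$. Moreover, $\mathbb E[J]=O(\gamma)\cdot\mathrm{OPT}$.*

*Proof.* Compare $\hat y$ with an optimal cover in (1). The cover pays penalties only on forged elements, so
$$c(\hat y)\le2\,\mathrm{OPT}+\frac\pi p\sum_{x\in S'\setminus S}\kappa_x\hat y(x)\le2\,\mathrm{OPT}+\frac{k\pi}p\,c(\hat y).$$
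Since $k\pi/p\le1/2$, the first claim follows. With $v=\hat y-y^*$, we also get $\sum_jc_j|v_j|\le6\,\mathrm{OPT}$.

By optimality of $y^*$, there are multipliers $\mu_x\in[0,\pi\kappa_x]$, not depending on the sample, such that
$$\langle\nabla R(y^*),y-y^*\rangle\ge\sum_{x\in X}\mu_x\,(y(x)-y^*(x))\qquad\text{for all }y\ge0.\tag{3}$$
Here $\mu_x=\pi\kappa_x$ if $y^*(x)<1$, and $\mu_x=0$ if $y^*(x)>1$. The same holds for $\hat y$, with multipliers $\hat\mu_x\in[0,\pi\kappa_x]$ and with $\frac1p\sum_{x\in S'}$ in place of $\sum_{x\in X}$. Applying each inequality at the other minimizer yields
$$\frac J\beta=\langle\nabla R(\hat y)-\nabla R(y^*),v\rangle\le\frac1p\sum_{x\in S'}\hat\mu_xv(x)-\sum_{x\in X}\mu_xv(x).$$

For $x\in S\cap S'$ we have $\hat\mu_xv(x)\le\mu_xv(x)$, because a multiplier cannot increase when coverage increases. Each of the at most $2k$ elements of $S\triangle S'$ introduces an error of at most $\frac\pi p\kappa_x|v(x)|\le\frac\pi p\cdot6\,\mathrm{OPT}$. Grouping the remaining terms by sets gives
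$$\frac J\beta\le6\,\mathrm{OPT}\Big(\frac{2k\pi}p+\max_j|D_j|\Big),\qquad D_j=\sum_{x\in X:\,x\in j}\frac{\mu_x}{c_j}\Big(\frac{\mathbf 1[x\in S]}p-1\Big).\tag{4}$$

Taking $y=y^*+e_j$ in (3) shows that $\sum_{x\in j}\mu_x\le2c_j$. Also $\mu_x\le\pi c_j$ for $x\in j$. Thus $\frac p\pi D_j=Z-\mathbb EZ$, where $Z$ is a sum of $r$-wise independent $[0,1]$-valued variables with $\mathbb EZ\le2p/\pi$.

Since $r$ is even, the $r$th central moment of $Z$ is the same as under full independence. The standard moment bound (see [BR94]) gives $\|Z-\mathbb EZ\|_r=O(\sqrt{r\,\mathbb EZ}+r)$. As $r\pi/p\le1$, we obtain
$$\mathbb E\max_j|D_j|\le m^{1/r}\max_j\|D_j\|_r=O\big(m^{1/r}\sqrt{r\pi/p}\big)=O(2^{-i}).$$
Finally, $2k\pi/p\le4^{-i}$ and $2^{-i}\beta\le\gamma$. Substituting into (4) proves the lemma. ∎

The moment bound is our only use of the sampling distribution. By Hoeffding's comparison with sampling with replacement [Hoe63, Theorem 4], it holds for every even $r$ when $S$ is a uniform subset of size $pn$.

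**Lemma 3.2.** *For $i\ge0$, the final vector of stage $i$ has expected cost $O(\gamma_i)\cdot\mathrm{OPT}$, and the elements it rejects satisfy $\mathbb E\sum_x\kappa_x=O(4^i\Gamma)\cdot\mathrm{OPT}$. The final vector of stage $-1$ costs $O(\beta)\cdot\mathrm{OPT}$.*

*Proof.* Let $T$ be the total time the stage spends in Step 2. Its cost grows at rate at most $y(x)+1\le3/2$. Consider the nonnegative potential
$$\Psi=\sum_jc_jy^*_j\Big(\ln\frac{1+my^*_j}{1+my_j}\Big)^+.$$
If $y^*_j>\hat y_j$, then $\ln s\le s-1$ gives $\hat y_j\ln\frac{1+my^*_j}{1+m\hat y_j}\le y^*_j$. Hence the initial potential is at most $J+c(y^*)$.

While $x$ is being processed, $\Psi$ falls at rate
$$\sum_{j\ni x:\ y_j<y^*_j}y^*_j\ \ge\ y^*(x)-y(x)\ \ge\ \tfrac12-(1-y^*(x))^+.$$
Integrating, and using the time limit and (2), we get
$$T/2\le J+c(y^*)+\gamma\pi\sum_{x\in X}\kappa_x(1-y^*(x))^+\le J+2\gamma\,\mathrm{OPT}.$$
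By Lemma 3.1, $\mathbb E[T]=O(\gamma)\cdot\mathrm{OPT}$. The final cost is at most $4\,\mathrm{OPT}+3T/2$. Each rejected element uses its full time $\gamma\pi\kappa_x$, so the rejected elements have $\sum_x\kappa_x\le T/(\gamma\pi)$. This proves both claims for $i\ge0$.

For stage $-1$, use the same potential with an optimal cover in place of $y^*$. It gives $T/2\le\beta\,\mathrm{OPT}$. ∎

**Proof of Theorem 1.2.** The fractional vectors are independent of the thresholds. So stage $i$ spends at most $2\alpha_ic(y)$ in expectation, and it misses an element that it accepts with probability at most $e^{-\alpha_i}$.

By Lemma 3.2, the expected cost of Step 3, divided by $\mathrm{OPT}$, is at most
$$O(\ln n)+\sum_{i=-1}^{I-1}O(2^{-i}\beta)\,(i+1+\ln\Lambda)=O(\log n+\beta\ln\Lambda).$$

For Step 4, assign each element to the highest stage that accepts it. An element assigned to a stage $i<I$ was rejected by stage $i+1$. Since $\kappa_x\le\mathrm{OPT}$ for all $x\in X$, the expected backup cost is at most
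$$e^{-\alpha_I}\,n\cdot\mathrm{OPT}+\sum_{i=-1}^{I-1}\frac{O(4^{i+1}\Gamma)}{8^{i+1}\Lambda}\,\mathrm{OPT}=O(\beta)\cdot\mathrm{OPT}.$$
Finally, $r=O(\beta)$ and $p\le1/2$ give $\ln\Lambda=O\big(\frac{\log m}r+\log\frac{1+k/\log m}p\big)$. ∎

### 3.3 The Tradeoff

**Proof of Corollary 1.3.** For the upper bound, use the better of Theorem 1.2 and the $O(\log m\log n)$-competitive algorithm of [AAA+09, BN09]. The additive $\log n$ is absorbed because $n\le m$.

For the lower bound, let $\rho$ be the optimal ratio, and put
$$L=\log m,\qquad\nu=\min\Big\{\log n,\log\frac{k+1}p\Big\},\qquad\lambda_0=\min\Big\{\log n,\frac Lr\Big\}.$$
It suffices to show that $\rho=\Omega(L(\nu+\lambda_0)/\log^5L)$. We begin with two known arguments. Both use a fully independent sample, and both pad the instance as in Section 2.1.

First, following [GGL+13], let $s=\lfloor L/(3\log L)\rfloor$. Index the sets by $v\in[s^2]^s$, and draw $\theta\in[s^2]^s$ uniformly. Element $i\in[s]$ lies in the sets with $v_i=\theta_i$, so $\mathrm{OPT}=1$. We may assume that the algorithm defers each purchase until it is needed, so it owns at most $s$ sets. An unsampled element is then covered on arrival with probability at most $1/s$. Hence $\rho=\Omega(L/\log L)$.

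Second, we use the hiding argument of [HKL+26]. Let $n'=\min\{n,\lfloor(k+1)/(2p)\rfloor\}$, and consider an instance with $n'$ non-padding elements. With probability at least $1/2$, at most $k$ of them are sampled, and the adversary replaces those by padding elements. The sample then says nothing about the instance.

Levin [Lev26, Theorem 1.1] proves that, for large $n'$ with $\log^2n'\le m\le2^{n'}$, every randomized algorithm without a sample has ratio $\Omega\big(\frac{\log m\log n'}{\log\log m+\log\log n'}\big)$. We apply this when $n'\ge L$, and use the first argument otherwise. Since $\log n'\ge\nu-2$, both cases give
$$\rho=\Omega\big(L(\nu+\log L)/\log^2L\big).\tag{5}$$

Now recall that $t=O(\log L)$ and $\lambda\ge\lambda_0/t^2$. If the hypothesis of Theorem 1.1 holds, then $\rho=\Omega(L\lambda_0/\log^5L)$. If it fails, then $\lambda_0=O(t^2(\nu+\log L))$, and (5) gives the same bound. Together with (5), this proves the corollary. ∎

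## 4 Steiner Tree and Metric Facility Location

For Theorem 1.4 we follow the analyses of [AFGS22, HKL+26] with two changes. The offline phase discards $k$ outliers, and concentration comes from Chebyshev's inequality. For any fixed nonempty $U\subseteq X$, pairwise independence gives
$$\Pr\big[\,|S\cap U|<p|U|/2\,\big]\le\frac4{p|U|}.\tag{6}$$
In both problems, let $Z$ be the set of genuine samples served in the offline phase. Then $|S\setminus Z|\le2k$.

**Steiner tree.** Buy a 2-approximate cheapest tree that joins the root to all but $k$ points of $S'$ [Gar05]. It costs at most $2\,\mathrm{OPT}$. Then connect each arrival to the nearest point already connected.

Fix a tour of $X$ and the root, with edge lengths $d_e$ summing to at most $2\,\mathrm{OPT}$. The root and $Z$ cut the tour into arcs. Let $L_e$ be the number of vertices on the arc containing $e$. The greedy phase costs $O(\sum_ed_e\log L_e)$; see [AFGS22] or the proof of [HKL+26, Lemma B.2].

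If $L_e>2\ell+2$, then the $\ell$ terminals immediately to one side of $e$ avoid $Z$, so at most $2k$ of them were sampled. For $\ell\ge8u$, inequality (6) bounds the probability of this by $8/(p\ell)$. Summing over powers of two gives $\mathbb E[\log L_e]=O(\log u)$, as required.

**Metric facility location.** Scale connection costs by $1/p$. Compute a 3-approximate solution that serves all but $k$ clients of $S'$ [CKMN01], and open its facilities $\hat F$. The optimal facilities for $X$ serve all genuine samples, so the scaled cost $W$ of this solution has $\mathbb E[W]\le3\,\mathrm{OPT}$.

Then run Meyerson's algorithm [Mey01]. We use two facts about it from [HKL+26, Section 3]:

- its expected cost on a client $v$ is at most $3d(v,\hat F)$;
- its expected cost on any set $U$ of clients is $O(\varphi(|U|))\cdot\mathrm{OPT}(U)$.

Call an optimal cluster $U$, with center $f$, *good* if $|U|\ge8u$ and $|S\cap U|\ge p|U|/2$. A good cluster has $|Z\cap U|\ge p|U|/4$. By the triangle inequality,
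$$\sum_{v\in U}d(v,\hat F)\le\sum_{v\in U}d(v,f)+\frac4p\sum_{v\in Z\cap U}\big(d(v,f)+d(v,\hat F)\big).$$
Summed over good clusters, the right side has expectation at most $5\,\mathrm{OPT}+4\,\mathbb E[W]$. By the first fact, good clusters cost $O(\mathrm{OPT})$ in expectation.

By the second fact, a cluster with $|U|<8u$ costs $O(\varphi(8u))\cdot\mathrm{OPT}(U)$. By (6), the event that a larger cluster is not good contributes at most $\frac4{p|U|}\,O(\varphi(|U|))\cdot\mathrm{OPT}(U)$. This is also $O(\varphi(8u))\cdot\mathrm{OPT}(U)$, since $\varphi(s)/s$ is decreasing. Summing over clusters proves Theorem 1.4. ∎

## 5 Closing Remarks

The five problems of [HKL+26] respond similarly to corruptions, but differently to dependence in the sample. The two metric problems need only pairwise independence. The three covering problems need $\widetilde\Omega(\log m)$-wise independence, and for set cover $O(\log m)$ is enough.

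Our lower bound uses an order chosen after the sample, a distribution unknown to the algorithm, and a sampling rate bounded below $1/2$. We do not know whether it survives for an order fixed in advance, for a public hash family, or for $p\ge1/2$. It also remains open to remove the $\mathrm{poly}(\log\log m)$ gap, and to extend Theorem 1.2 to the other two covering problems.
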